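# A logarithmic barrier for endogenous index models without joint independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage sliced inverse regression estimates an index model with endogenous covariates at a polynomial rate, assuming that the instruments are independent of the outcome noise and the first stage noise *jointly*. Linear models need no joint assumption. We show that it cannot be dropped when the link is unknown. For any sub-Gaussian instruments, we construct a linear model and a smooth monotone transformation model, with Gaussian errors that are each independent of the instruments, whose samples coincide with high probability although their directions differ by order $(\log n)^{-1/2}$. For bounded instruments the direction is not identified.

We then find the minimax rate for $s$-sparse monotone single index models with $p$ Gaussian covariates, $q\ge p$ Gaussian instruments, a well-conditioned $r$-sparse first stage and a strong signal. Suppose the joint law of the two errors varies with the instruments by at most $\eta\in[0,1]$ in total variation. For $s\ge2$ and $n$ at least a multiple of $rs\log(pq)$, the rate is
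$$\sqrt{k/n}+\eta\big/\sqrt{\log(e+n\eta^2/k)},\qquad k=s\log(ep/s).$$
An estimator based on exhaustive search attains it without knowing $\eta$. With two indices, identification can fail for every $\eta>0$.

## 1 Introduction

In sufficient dimension reduction, a response $y$ is related to covariates $X\in\mathbb R^p$ through $B^\top X$, and the aim is to recover the column space of the $p\times d$ matrix $B$ without knowing the link. The standard method is sliced inverse regression (SIR; Li, 1991). For exogenous covariates and one $s$-sparse direction with a strong signal, the optimal error has order $\{s\log(ep/s)/n\}^{1/2}$ (Tan et al., 2020; Lin et al., 2021). Nghiem et al. (2024) allow endogenous covariates. They observe instruments $Z\in\mathbb R^q$ and study
$$y=f(B^\top X,\varepsilon),\qquad X=\Gamma^\top Z+U,\tag{1}$$
where each column of $\Gamma$ has at most $r$ non-zero entries. They bound the error of a two-stage lasso SIR estimator by $r\{s\log(pq)/n\}^{1/2}$, up to factors depending on $\Gamma$ and the signal. This is close to the bound of Lin et al. (2015) for a linear link, which suggests that an unknown link costs little.

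However, the two problems do not need the same assumption on the instruments. Nghiem et al. assume *joint independence*, $Z\perp(U,\varepsilon)$. For a linear link, the validity condition $E(Z\varepsilon)=0$ suffices (Gautier and Rose, 2011; Belloni et al., 2022). Between the two lies *separate independence*: $Z\perp\varepsilon$ and $Z\perp U$. Its first half is the usual strong form of instrument validity. Its second half is automatic when $(X,Z)$ is Gaussian and $\Gamma$ is the regression coefficient. It leaves free only the way in which the dependence between $U$ and $\varepsilon$ changes with $Z$. In a genetic study, for instance, it lets the strength of confounding differ between genotypes.

In this article, we determine how far joint independence can be relaxed. We first show that under separate independence, with sub-Gaussian instruments, no estimator improves on the rate $(\log n)^{-1/2}$. This holds with two covariates, Gaussian errors, a known first stage, and a link known to be one of two smooth increasing functions. We then measure the departure from joint independence by a number $\eta\in[0,1]$. For monotone single index models with a Gaussian design, a well-conditioned sparse first stage and a strong signal, we obtain matching upper and lower bounds for every $\eta$, once $n$ exceeds a multiple of $rs\log(pq)$. Finally, we give an example with two indices that is not identified for any $\eta>0$.

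Joint independence and its conditional variants underlie control function methods (Blundell and Powell, 2004; Imbens and Newey, 2009; Vanhems and Van Keilegom, 2019). Without them, Chesher (2010) showed that models for discrete outcomes are generally only set identified; our links, by contrast, are strictly increasing. Chiappori et al. (2015) identify transformation models using completeness and a conditionally exogenous covariate, which we do not assume. Slow rates are familiar when identification rests on tails (Khan and Tamer, 2010). Gunsilius (2021) proved that instrument validity is untestable by encoding the instrument in a continuous covariate through a highly irregular first stage. Our construction is similar in spirit, but keeps the first stage linear and Gaussian.

The closest rate result is due to Diakonikolas et al. (2026). For Gaussian linear regression in which a small fraction $\epsilon$ of the responses is contaminated, they obtain the rate $\sqrt{p/n}+\epsilon/\sqrt{\log(e+n\epsilon^2/p)}$. We use two of their ideas: estimation from the tails of all one-dimensional projections, and Fano's inequality for alternatives that differ only in those tails. Their contamination makes the error law depend on the design, which separate independence forbids. Indeed, under our assumptions a linear model remains estimable at the parametric rate. The main new step is a coupling by which an unknown link imitates a direct effect of the instruments while each error stays *exactly* independent of them. Our upper bound also handles an unknown link, an estimated first stage and all $\eta\le1$.

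We use the following notation. We write $\mathrm{TV}$ for total variation distance, $\mathbf e_j$ for the $j$th coordinate vector, and $\mathbb S_m$ for the unit vectors in $\mathbb R^p$ with at most $m$ non-zero entries. The standard normal density and distribution function are $\phi$ and $\Phi$. For a unit vector $b$, let $\mathcal P(b)=bb^\top$. The loss $\|\mathcal P(b)-\mathcal P(\beta)\|_F$ is at most $\sqrt2\|b-\beta\|_2$, and is at least $\|b-\beta\|_2$ if $b^\top\beta\ge0$. Throughout, $k=s\log(ep/s)$.

## 2 SIR and instrument validity

We first set out the assumptions on the instruments (Section 2.1), and then construct models that cannot be told apart (Section 2.2). Proofs are in the Appendix.

### 2.1 Review of two-stage lasso SIR

We observe $n$ independent copies of $(y,X,Z)$ from (1). Until Section 4.3 we take $d=1$ and write $\beta$ for the unit vector $B$.

Two-stage lasso SIR estimates $\Gamma$ by the lasso and applies the lasso SIR of Lin et al. (2019) to the fitted values. Its population target is the leading eigenspace of $\Lambda=\mathrm{cov}\{E(\Gamma^\top Z\mid y)\}$. Under joint independence, the law of $y$ given $Z$ depends only on $\beta^\top\Gamma^\top Z$, and this is what justifies SIR. We replace joint independence by two conditions.

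**Condition 1.** $Z\perp U$ and $Z\perp\varepsilon$.

**Condition 2.** The conditional law $Q_z$ of $(U,\varepsilon)$ given $Z=z$ satisfies $\mathrm{TV}(Q_z,Q_{z'})\le\eta$ for all $z,z'$.

Condition 2 is joint independence when $\eta=0$ and imposes nothing when $\eta=1$. For every $\eta$, Condition 1 makes the instruments valid for linear two-stage least squares.

### 2.2 Indistinguishable models under separate independence

The first result matches a linear model with a transformation model that has a different direction.

**Theorem 1.** *Let the law of $Z$ and the matrix $\Gamma$ be arbitrary, and let $\beta,\beta'$ be unit vectors with $\beta^\top\beta'\ge0$. There exist $U\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$ and $\varepsilon'$, each independent of $Z$, and a function $g$ with slope between $1/2$ and $3/2$, such that $X=\Gamma^\top Z+U$ satisfies*
$$g(\beta^\top X+\varepsilon)=\beta'^\top X+\varepsilon'\quad\text{almost surely on }\{|Z^\top\Gamma(\beta-\beta')|\le\tau\}.\tag{2}$$
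*This can be arranged in either of two ways.*

*(a) $\tau=1/40$, $g$ is one fixed infinitely differentiable function, and $\varepsilon'\sim N(0,1)$.*

*(b) For any given $\eta\in(0,1]$, $\tau=c\eta^3$ with $c>0$ absolute, $g$ is piecewise linear and depends only on $\eta$, and both $(U,\varepsilon)$ and $(U,\varepsilon')$ have conditional densities given $Z$ and satisfy Condition 2. Here $\varepsilon'$ is a standard normal variable plus an independent uniform variable bounded by $1/20$.*

The function $g$ is the identity plus a periodic function. The dependence between $U$ and $\varepsilon$ is chosen so that the fractional part of $\beta^\top X+\varepsilon$ records $Z^\top\Gamma(\beta'-\beta)$, and the periodic part of $g$ reads it back. In (a) this dependence is singular. Part (b) shows that neither singularity nor a large departure from joint independence is needed.

**Corollary 1.** *Consider the two models whose responses are the two sides of (2).*

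*(a) Suppose $P(|Z^\top\Gamma v|>x)\le2e^{-x^2/L^2}$ for all $x>0$ and unit $v$, and $\|\beta-\beta'\|_2\le\tau/(2L\sqrt{\log n})$. Then, in one of the two models, any given estimator has loss at least $\|\beta-\beta'\|_2/2$ with probability at least $1/2-n^{-3}$.*

*(b) Suppose $\|\Gamma^\top Z\|_\infty\le L$ and $\|\beta-\beta'\|_1\le\tau/L$. Then the two models give the same law to $(y,X,Z)$.*

In (a), a union bound shows that the two samples coincide with probability at least $1-2n^{-3}$, and the triangle inequality gives the claim. In (b), the event in (2) is certain.

If the link were known, then in fixed dimension with a full-rank first stage, two-stage least squares applied to $g^{-1}(y)$ or to $y$ would be root-$n$ consistent. The whole loss therefore comes from not knowing which of two links is in force. Part (b) applies to genotype instruments. When $L\le1/80$ and $\tau=1/40$, it allows $\beta=\mathbf e_1$ and $\beta'=\mathbf e_2$, so that two models with disjoint supports are observationally equivalent.

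With the non-additive noise allowed by (1), valid instruments can imitate any small bounded direct effect. We allow $\varepsilon$ to be a vector. This adds no generality, since $f$ need only be measurable in $\varepsilon$ and a vector can be coded as a real number. Let $\psi$ be the periodic function defined in Appendix A.1, which has $|\psi|\le1/20$ and $|\psi'|\le1/2$, and put
$$f_0(t,\varepsilon)=t+\varepsilon_1+\psi(t+\varepsilon_2).$$
Let $\xi$ be independent of $(X,Z)$ and distributed as a standard normal variable plus an independent uniform variable on $[-1/20+\eta/80,\,1/20-\eta/80]$.

**Proposition 1.** *Let $\eta\in[0,1]$, and let $X=\Gamma^\top Z+U$ with $U\sim N(0,I_p)$ independent of $Z$. Let $\beta$ be a unit vector with $\beta_1^2\ge1/2$, and let $u_1=0$ and $\|u\|_2\le1$. Let $D$ be any measurable function of $(Z,U_2,\dots,U_p)$ with $|D|\le\eta/80$. Then the law of $(y,X,Z)$ under*
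$$y=\beta^\top X-u^\top U+D+\xi$$
*is also generated by a model $y=f_0(\beta^\top X,\varepsilon)$ that satisfies Conditions 1 and 2 and has $\varepsilon_1\sim N(0,1+\|u\|_2^2)$.*

As a first consequence, the population target of two-stage SIR can be wrong for every $\eta>0$. Take $Z\sim N(0,I_2)$, $\Gamma=I_2$, $\beta=\mathbf e_1$, $u=0$ and $D=(\eta/80)\{2\Phi(Z_2)-1\}$. Then $y-Z_1$ is independent of $Z_1$ and has a log-concave density. Hence $m(y)=E(Z_1\mid y)$ is non-decreasing (Efron, 1965), and it is non-constant because $\mathrm{cov}(Z_1,y)=1$. It follows that $E\{m(y)\mid Z_2\}$ is strictly increasing in $Z_2$, so $\Lambda_{12}=E\{m(y)Z_2\}>0$. Thus $\beta$ is not an eigenvector of $\Lambda$.

## 3 A two-stage tail comparison estimator

The examples above agree only where the instruments are moderate, which suggests looking at extreme instruments. Suppose $f$ is non-decreasing in its first argument. If $\beta^\top\Gamma^\top Z$ is very large, then $y$ tends to be large however $U$ and $\varepsilon$ are coupled. We use this to decide, for each direction $v$, whether the fitted index along $v$ is positively correlated with $\beta^\top X$.

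Split the sample into two halves. In stage 1, compute on the first half, of size $n_1$,
$$\hat\gamma_j\in\arg\min_\gamma\ \frac1{2n_1}\sum_{i\le n_1}(X_{ij}-Z_i^\top\gamma)^2+\mu_1\|\gamma\|_1,\qquad j=1,\dots,p.$$
Put $\hat\Gamma=[\hat\gamma_1,\dots,\hat\gamma_p]$ and $\hat X=\hat\Gamma^\top Z$.

In stage 2, let $P_n$ and $E_n$ denote the empirical law and mean of the second half. For $v\in\mathbb S_{2s}$ and $R=1,2,\dots$, compare the responses in the two tails of $v^\top\hat X$ through
$$\hat\Delta(v,R,t)=P_n(y>t,\ v^\top\hat X>R)-P_n(y>t,\ v^\top\hat X<-R),$$
$$\hat J(v,R)=\sup_t\hat\Delta(v,R,t)+\inf_t\hat\Delta(v,R,t).$$
Call $R$ *significant* for $v$ if $|\hat J(v,R)|>\mu_2$. Only finitely many levels are significant. Let $\mathcal V_+$ be the set of $v$ that have a significant level and satisfy $\hat J(v,R)>0$ at the largest one. With $\hat A(v,b)=E_n\{(v^\top\hat X)(b^\top X)\}$, define
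$$\hat\beta\in\arg\max_{b\in\mathbb S_s}\ \inf_{v\in\mathcal V_+}\hat A(v,b),\tag{3}$$
choosing any element of $\mathbb S_s$ if $\mathcal V_+$ is empty.

Using the largest significant level, in the spirit of Lepskii (1991), removes the need to know $\eta$. The estimator searches over sparse directions, and we do not claim that it can be computed efficiently.

## 4 Theoretical analysis

Fix $K\ge3$. From now on, $c$ and $C$, with or without subscripts or primes, are positive constants that depend at most on $K$. We require two further conditions.

**Condition 3.** $Z\sim N(0,\Sigma_Z)$ and $U\sim N(0,\Sigma_U)$, where the eigenvalues of $\Sigma_Z$ lie in $[1/K,K]$ and those of $\Sigma_U$ are at most $K$. Each column of $\Gamma$ has at most $r$ non-zero entries, and $1/K\le\|\Gamma v\|_2\le K$ for all $v\in\mathbb S_{2s}$.

**Condition 4.** $\beta\in\mathbb S_s$, the link $f$ is non-decreasing in its first argument, and for some $t_0$,
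$$P\{f(K,\varepsilon)>t_0\}\ge0.95,\qquad P\{f(-K,\varepsilon)>t_0\}\le0.05.$$

Conditions 1 and 3 make $(X,Z)$ Gaussian, so the linearity condition of Nghiem et al. (2024) holds. Condition 4 bounds the signal from below. It holds for $f(t,\varepsilon)=g(t+\varepsilon)$ whenever $g$ is strictly increasing and $\varepsilon\sim N(0,1)$, and it also allows discrete responses.

Let $\mathcal M(\eta)$ be the class of single index models satisfying Conditions 1–4, and put
$$\ell_n=\log(e+n\eta^2/k),\qquad \rho_n=\sqrt{k/n}+\eta/\sqrt{\ell_n}.$$

### 4.1 Lower bound

**Theorem 2.** *Assume $2\le s\le p\le q$, $r\ge1$ and $n\ge k$. There is an absolute constant $c>0$ such that, for every $\eta\in[0,1]$,*
$$\inf_{\tilde\beta}\ \sup_{\mathcal M(\eta)}P\big\{\|\mathcal P(\tilde\beta)-\mathcal P(\beta)\|_F\ge c\rho_n\big\}\ge1/4,$$
*where the infimum is over all estimators.*

The proof uses $\Sigma_Z=I_q$, $\Sigma_U=I_p$ and one known instrument for each covariate. The bound therefore owes nothing to weak instruments or to first stage estimation.

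### 4.2 Upper bound

**Theorem 3.** *Assume $2\le s\le p$. There are constants $C,C',C''$ with the following property. Suppose $n\ge C''rs\log(pq)$, and take $\mu_1=C'\sqrt{\log(pq)/n}$ and $\mu_2=C'\sqrt{k/n}$. Then for every $\eta\in[0,1]$ and every model in $\mathcal M(\eta)$, the estimator (3) satisfies*
$$\|\mathcal P(\hat\beta)-\mathcal P(\beta)\|_F\le C\rho_n$$
*with probability at least $0.9$.*

Under the assumptions of both theorems, $\rho_n$ is the minimax rate. The exogenous rate $\sqrt{k/n}$ survives if and only if $\eta=O(\sqrt{k/n})$. For fixed $\eta>0$, consistent estimation remains possible, but a small error $\delta$ requires at least $k\exp(c\eta^2/\delta^2)$ observations.

Theorem 3 also shows that Corollary 1(a) is sharp in $n$. Suppose in addition that $\eta>0$ is fixed and $k\le n^{1-c}$. Then the minimax rate over the transformation models $y=g(\beta^\top X+\varepsilon)$ in $\mathcal M(\eta)$ is $(\log n)^{-1/2}$.

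### 4.3 Extension to multiple index models

With two indices, Gaussian instruments and a monotone link no longer guarantee identification.

**Theorem 4.** *Let $\eta\in(0,1]$, let $Z$ and $U$ be independent $N(0,I_3)$ vectors, and let $X=Z+U$. The exogenous model*
$$y=X_1+(\eta/160)\tanh(X_2)+\xi$$
*has index space $\mathrm{span}(\mathbf e_1,\mathbf e_2)$, and its matrix $\Lambda$ has rank two. The same law of $(y,X,Z)$ is generated by a model (1) with index space $\mathrm{span}(\mathbf e_1)$, and by another with index space $\mathrm{span}(\mathbf e_1,\mathbf e_3)$. Both satisfy Conditions 1 and 2 and have links that are strictly increasing in each index.*

Thus the structural dimension is not identified. Even when $d=2$ is known, neither the subspace nor its support is identified.

## 5 Discussion

The polynomial rate of two-stage lasso SIR cannot be extended from jointly to separately independent instruments, by that method or any other. This does not contradict the theorems of Nghiem et al. (2024), which assume joint independence. It shows that an argument for instrument validity that is adequate for a linear model is not adequate for an unknown link. One must also argue that the dependence between the two errors does not change with the instruments.

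Two questions remain open. For transformation models our bounds match in $n$ but not in $\eta$. We also do not know whether a polynomial-time method can attain $\rho_n$; Diakonikolas et al. (2026) give evidence of a computational barrier in their contamination model.

## A Technical proofs

### A.1 A coupling lemma

Let $\mathbb T=\mathbb R/\mathbb Z$, $\alpha=\sqrt2-1$ and $I=[-1/20,1/20]$. Define a continuous function $\psi$ of period one by
$$\psi(\theta)=\psi(\theta+\alpha)=\theta/2\quad\text{for }|\theta|\le1/10,$$
with linear interpolation on the two remaining arcs. Both arcs are longer than $1/5$, so $|\psi'|\le1/2$. Each of the four linear pieces has range $[-1/20,1/20]$. Hence $\psi$ maps the uniform law on $\mathbb T$, denoted $\mathrm{Unif}$, to the uniform law on that interval.

Call a law $\Pi$ on $\mathbb T$ *admissible* if $10\Pi\ge\nu+\nu_\alpha$ for some law $\nu$ on $I$, where $\nu_\alpha$ is its translate by $\alpha$. Put
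$$\lambda(\sigma)=\sum_{j\ne0}|j|e^{-2\pi^2\sigma^2j^2},$$
which is less than $10^{-3}$ for $\sigma^2\ge1/2$.

**Lemma 1.** *Let $\sigma^2\ge1/2$ and $F=N(m,\sigma^2)$. Let $F'$ be either $N(m',\sigma^2)$ or uniform on $[0,1)$, and let $\Pi$ be admissible. There is a pair $(T,T')$ with marginals $F$ and $F'$ such that:*

*(i) $\psi(T+T')$ is independent of $T$ and has the law of $\psi(\theta)$ for $\theta\sim\Pi$;*

*(ii) the law of $(T,\,T+T'\bmod1)$ is at most $2F\otimes\Pi$, and $(T,T')$ has a density if $\Pi$ has one;*

*(iii) the total variation distance from the law of $(T,T')$ to $F\otimes F'$ is at most $2\,\mathrm{TV}(\Pi,\mathrm{Unif})$ if $F'$ is uniform, and at most $2\,\mathrm{TV}(\Pi,\mathrm{Unif})+2\lambda(\sigma)$ if $F'$ is normal.*

*Proof.* Let $w_\Pi$ be the density of $\theta-T\bmod1$ when $(T,\theta)\sim F\otimes\Pi$, and define $w_\nu$ likewise. Their $j$th Fourier coefficients have modulus at most $e^{-2\pi^2\sigma^2j^2}$, so $w_\nu\ge1/2$. Let $w'$ be the density of $F'$ modulo one, and put
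$$h=w_\Pi-w',\qquad\|h\|_*=\sum_{j\ne0}|j||\hat h(j)|.$$
Then $\hat h(0)=0$ and $\|h\|_*\le2\lambda(\sigma)$. We remove the discrepancy $h$ by moving mass between $\theta$ and $\theta+\alpha$, where $\psi$ takes the same value.

This requires solving the classical cohomological equation for a rotation (see Katok and Hasselblatt, 1995). If $j\ge1$ and $l$ is the integer nearest to $j\sqrt2$, then
$$|j\sqrt2-l|=\frac{|2j^2-l^2|}{j\sqrt2+l}\ge\frac1{4j}.$$
Thus $|1-e^{-2\pi ij\alpha}|\ge1/|j|$ for $j\ne0$. The real function
$$\chi(x)=\sum_{j\ne0}\frac{\hat h(j)}{1-e^{-2\pi ij\alpha}}\,e^{2\pi ijx}$$
therefore satisfies $|\chi|\le\|h\|_*$ and $\chi(x)-\chi(x-\alpha)=h(x)$.

Define the signed measure
$$\Xi(dt,d\theta)=\frac{\chi(\theta-t)}{w_\nu(\theta-t)}\,F(dt)\,\nu(d\theta),$$
and let $\Xi_\alpha$ be its translate by $\alpha$ in $\theta$. Since $|\chi/w_\nu|\le1/10$, admissibility gives $|\Xi|+|\Xi_\alpha|\le F\otimes\Pi$. Hence
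$$\tilde P=F\otimes\Pi-\Xi+\Xi_\alpha$$
is a probability measure bounded by $2F\otimes\Pi$.

Draw $(T,\theta)\sim\tilde P$. As $\psi(\theta+\alpha)=\psi(\theta)$ on $I$, the pair $(T,\psi(\theta))$ has the same law as under $F\otimes\Pi$. The density of $\theta-T\bmod1$ is
$$w_\Pi(x)-\chi(x)+\chi(x-\alpha)=w'(x).$$
Now draw $T'$ from $F'$ conditioned on its residue modulo one being $\theta-T$. Then $T'\sim F'$ and $T+T'\equiv\theta$. Since $T'$ differs from $\theta-T$ by an integer, $(T,T')$ has a density whenever $(T,\theta)$ does. This proves (i) and (ii).

For (iii), the last step is a Markov kernel that carries $F\otimes w'$ to $F\otimes F'$. Also $\mathrm{TV}(\tilde P,F\otimes\Pi)\le\int|\chi|\le\|h\|_*$, and the map $(t,\theta)\mapsto(t,\theta-t)$ preserves $F\otimes\mathrm{Unif}$. The distance in (iii) is therefore at most
$$\|h\|_*+\mathrm{TV}(\Pi,\mathrm{Unif})+\mathrm{TV}(\mathrm{Unif},w').$$
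For $j\ne0$ we have $|\hat\Pi(j)|\le2\,\mathrm{TV}(\Pi,\mathrm{Unif})$. In the uniform case, the first term is thus at most $2\lambda(\sigma)\mathrm{TV}(\Pi,\mathrm{Unif})$ and the third is zero. In the normal case, each of these two bounds increases by at most $\lambda(\sigma)$. ∎

The construction is explicit and measurable in its parameters, so it can be applied conditionally. We will use the following family. For $|D|\le a\le1/80$, let $\Pi_{D,a}$ be the uniform law on
$$\{\theta\in\mathbb T:|\psi(\theta)-D|\le1/20-a\}.$$
This set has measure $1-20a$ and contains the disjoint arcs $I$ and $I+\alpha$. So $\Pi_{D,a}$ is admissible, with $\nu$ uniform on $I$, and $\mathrm{TV}(\Pi_{D,a},\mathrm{Unif})=20a$. Under $\Pi_{D,a}$, the variable $\psi(\theta)-D$ is uniform on $[-1/20+a,\,1/20-a]$, whatever the value of $D$.

### A.2 Proof of Theorem 1

Let $\beta_\pm=(\beta\pm\beta')/2$. These vectors are orthogonal, with $\sigma^2=\|\beta_+\|_2^2\in[1/2,1]$ and $\|\beta_-\|_2^2=1-\sigma^2$. Draw $Z$ and, independently, a standard Gaussian vector $U^\perp$ in the orthogonal complement of $\beta_+$.

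(a) Let $D=Z^\top\Gamma(\beta'-\beta)$ if this is at most $1/40$ in absolute value, and $D=0$ otherwise. Given $Z$, and independently of $U^\perp$, draw $(T,T')$ from Lemma 1 with
$$F=N(0,\sigma^2),\qquad F'=N(Z^\top\Gamma\beta,\sigma^2),$$
and with $\Pi$ uniform on the two points $2D$ and $2D+\alpha$. This $\Pi$ is admissible because $2D\in I$. Set
$$U=U^\perp+\sigma^{-2}(T'-Z^\top\Gamma\beta)\beta_+,\qquad\varepsilon=T-\beta_-^\top U^\perp,\qquad\varepsilon'=T+\beta_-^\top U^\perp.$$
Given $Z$, we have $U\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$ and $\varepsilon'\sim N(0,1)$. Each is therefore independent of $Z$. Since $\beta=\beta_++\beta_-$ and $\beta'=\beta_+-\beta_-$,
$$\beta^\top X+\varepsilon=T+T',\qquad\beta'^\top X+\varepsilon'=T+T'+Z^\top\Gamma(\beta'-\beta).\tag{4}$$
Lemma 1(i) gives $\psi(T+T')=D$, so (2) holds with $g(t)=t+\psi(t)$.

To make $g$ smooth, convolve $\psi$ with a smooth symmetric density supported in $[-1/20,1/20]$. This preserves the slope bound and the values on $I\cup(I+\alpha)$. By Lemma 1(ii), $T+T'\bmod1$ lies in that set, so (2) still holds.

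(b) Fix $\omega\in(0,1]$ and let $a=\omega/80$. Let $D=\omega^{-2}Z^\top\Gamma(\beta'-\beta)$ if this is at most $a$ in absolute value, and $D=0$ otherwise. Keep the marginals of $T$ and $T'$ from (a), but apply Lemma 1 to $(T/\omega,T'/\omega)$ with $\Pi=\Pi_{D,a}$. Then
$$\xi_0=\psi\{(T+T')/\omega\}-D$$
is uniform and independent of $(Z,T,U^\perp)$. Define $U$ and $\varepsilon$ as before, and set
$$\varepsilon'=T+\omega^2\xi_0+\beta_-^\top U^\perp,\qquad g(t)=t+\omega^2\psi(t/\omega).$$
Each error is independent of $Z$ and has the stated law. The calculation in (4) gives (2) with $\tau=\omega^3/80$.

By Lemma 1(iii), the law of $(T,T')$ given $Z$ is within $40a+2\lambda(\sigma/\omega)\le C\omega$ of the product of its marginals. For fixed $T'$ and $Z$, the map $\Psi:T\mapsto T+\omega^2\xi_0$ moves points by at most $\omega^2$ and has slope within $\omega/2$ of one. If $\phi_\sigma$ is the $N(0,\sigma^2)$ density, this map changes that law in total variation by
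$$\tfrac12\int|\phi_\sigma(t)-\phi_\sigma\{\Psi(t)\}\Psi'(t)|\,dt\le C\omega.$$
Hence the conditional laws of $(U,\varepsilon)$ and $(U,\varepsilon')$ are each within $C\omega$ of a Gaussian law that does not depend on $Z$, with $C$ absolute. Taking $\omega$ to be a small absolute multiple of $\eta$ gives Condition 2. Both laws have densities, by Lemma 1(ii) and because $\Psi$ is bi-Lipschitz. ∎

### A.3 Proof of Proposition 1

Let $a=\eta/80$, and draw $V=(Z,U_2,\dots,U_p)$ from its prescribed law. Put $m=Z^\top\Gamma\beta+\sum_{j\ge2}\beta_jU_j$. Given $V$, draw $(T,T')$ from Lemma 1 with $F=N(m,\beta_1^2)$, $F'$ uniform and $\Pi=\Pi_{D,a}$. Let $\zeta\sim N(0,1)$ be independent of everything else, and set
$$U_1=(T-m)/\beta_1,\qquad\varepsilon=(\zeta-u^\top U,\ T').$$
Then $T=\beta^\top X$. Each of $U_1$ and $T'$ is independent of $(V,\zeta)$, and $u_1=0$. Thus $U\sim N(0,I_p)$, $\varepsilon_1\sim N(0,1+\|u\|_2^2)$, and Condition 1 holds.

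By Lemma 1(i), $\xi_0=\psi(T+T')-D$ is uniform on $[-1/20+a,\,1/20-a]$ and independent of $(Z,U,\zeta)$. Therefore
$$f_0(\beta^\top X,\varepsilon)=\beta^\top X-u^\top U+D+(\zeta+\xi_0)$$
has the required joint law with $(X,Z)$.

By Lemma 1(iii), the law of $(U_1,T')$ given $(V,\zeta)$ is within $40a$ of a fixed product law. Integrating out $(U_2,\dots,U_p,\zeta)$ shows that every $Q_z$ is within $40a=\eta/2$ of one fixed law. This gives Condition 2. ∎

### A.4 Proof of Theorem 2

Take $\Sigma_Z=I_q$, $\Sigma_U=I_p$ and $\Gamma=(I_p,0)^\top$. There are $N\ge2$ vectors $u^{(1)},\dots,u^{(N)}\in\mathbb S_{s-1}$, orthogonal to $\mathbf e_1$, with pairwise distances at least $1/2$ and $\log N\ge c_0k$ for an absolute $c_0>0$. If $p-1\ge4(s-1)$, this is the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). Otherwise $k\le Cs$, and a maximal $1/2$-separated subset of the unit sphere in $s-1$ fixed coordinates suffices.

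For a small absolute constant $c\le1/160$, put
$$\delta=c\max\{\sqrt{k/n},\ \eta/\sqrt{\ell_n}\},\qquad\beta^{(j)}=\sqrt{1-\delta^2}\,\mathbf e_1+\delta u^{(j)}.$$
Let $a=\eta/80$ and $G_j=Z^\top\Gamma u^{(j)}\sim N(0,1)$. Apply Proposition 1 with $\beta=\beta^{(j)}$, $u=\delta u^{(j)}$ and $D=-\delta G_j\mathbf 1(|\delta G_j|\le a)$. Condition 4 holds with $t_0=0$, because $K\ge3$, $|\psi|\le1/20$ and $\mathrm{var}(\varepsilon_1)\le2$. We obtain a model in $\mathcal M(\eta)$ with direction $\beta^{(j)}$, whose observable law $P_j$ is that of
$$y=\sqrt{1-\delta^2}\,X_1+\delta G_j\mathbf 1(|\delta G_j|>a)+\xi.$$
Let $P_0$ be the law obtained by deleting the middle term.

Since $\xi$ has an independent standard normal summand, shifting it by $x$ costs at most $x^2/2$ in Kullback–Leibler divergence. The Cauchy–Schwarz inequality and $P(|G_j|>x)\le e^{-x^2/2}$ give
$$n\,\mathrm{KL}(P_j,P_0)\le\tfrac12n\delta^2E\{G_j^2\mathbf 1(|G_j|>a/\delta)\}\le n\delta^2e^{-a^2/(4\delta^2)}.$$
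If $\delta=c\sqrt{k/n}$, this is at most $c^2k$. If $\delta=c\eta/\sqrt{\ell_n}$, then $a^2/(4\delta^2)\ge\ell_n$, and it is at most $c^2n\eta^2e^{-\ell_n}\le c^2k$. For small $c$, it is thus at most $0.1\log N$.

It follows that any rule for identifying $j$ errs with probability at least $1/4$ for some $j$. This is Fano's inequality when $N\ge3$, and follows from Pinsker's inequality when $N=2$. The directions $\beta^{(j)}$ are at least $\delta/2$ apart in the loss. So every estimator has loss at least $\delta/4\ge c\rho_n/8$ with probability at least $1/4$ under some $P_j$. ∎

### A.5 Proof of Theorem 3

*First stage.* Under Conditions 1 and 3, each first stage equation is an $r$-sparse Gaussian regression with a well-conditioned Gaussian design. For large $C'$ and $C''$, the standard lasso bound (Wainwright, 2019, Theorems 7.13 and 7.16) and a union bound give
$$\max_j\|\hat\gamma_j-\gamma_j\|_2\le C\sqrt{r\log(pq)/n}$$
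with probability at least $0.97$, where $\gamma_j$ is the $j$th column of $\Gamma$. We condition on a first half for which this holds. Increasing $C''$, we have
$$\|(\hat\Gamma-\Gamma)v\|_2\le\sqrt{2s}\max_j\|\hat\gamma_j-\gamma_j\|_2\le\frac1{2K^5},\qquad v\in\mathbb S_{2s}.$$
Let $\Delta$, $J$ and $A$ be the population versions of $\hat\Delta$, $\hat J$ and $\hat A$, so that $A(v,b)=v^\top\hat\Gamma^\top\Sigma_Z\Gamma b$. For $v\in\mathbb S_{2s}$, the variance of $v^\top\hat X$ lies between two positive constants, and
$$A(v,v)\ge c_1:=1/(2K^3).\tag{5}$$

*Uniform deviations.* By Sauer's lemma, the sets $\{y>t,\ v^\top\hat X>R\}$ with $v\in\mathbb S_{2s}$ cut out at most
$$(m+1)\binom p{\min(2s,p)}\Big(\frac{em}{2s+1}\Big)^{2s+1}$$
subsets of any $m\ge2s+1$ points. Their VC dimension is therefore at most $Ck$. The expected supremum of $|P_n-P|$ over these sets is then at most $C\sqrt{k/n}$ (Vershynin, 2018, Theorem 8.3.23), and $|\hat J-J|$ is at most four times that supremum.

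For $\hat A$, each summand is a product of two Gaussian variables with bounded variances. Apply Bernstein's inequality on $1/4$-nets for each pair of supports, which involves at most $e^{Ck}$ pairs of vectors, and note that $n/k$ is large. For large $C'$, we conclude that with probability at least $0.94$,
$$\sup_{v,R}|\hat J-J|\le\mu_2,\qquad\sup_{v,b\in\mathbb S_{2s}}|\hat A-A|\le\mu_2.\tag{6}$$
We work on this event. The next lemma is proved in Appendix B.

**Lemma 2.** *There are constants $c_2,C_2$ such that, if $v\in\mathbb S_{2s}$, $R\ge1$, $a=A(v,\beta)>0$ and $aR\ge C_2\eta$, then*
$$J(v,R)\ge c_2\min(aR,1)\,e^{-C_2R^2}.$$

*The set $\mathcal V_+$.* Let $R_*=\max\{1,\lfloor\sqrt{\ell_n/(4C_2)}\rfloor\}$. Then $R_*\ge c\sqrt{\ell_n}$, and
$$\mu_2e^{C_2R_*^2}\le C\sqrt{k/n}\,(e+n\eta^2/k)^{1/4}\le C\{(k/n)^{1/2}+(k/n)^{1/4}\eta^{1/2}\}.$$
The right side is at most $C(\sqrt{k/n}+\eta)$, and it is less than $c_2/2$ when $C''$ is large. Put
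$$\delta_n=C_3(\sqrt{k/n}+\eta)/R_*$$
with $C_3\ge C_2$ large.

Suppose $A(v,\beta)\ge\delta_n$. Lemma 2 gives $J(v,R_*)>2\mu_2$, and $J(v,R)>0$ for all $R\ge R_*$. By (6), $R_*$ is significant, and $\hat J(v,R)>0$ at every significant $R\ge R_*$. Hence $v\in\mathcal V_+$. Since $\hat J(-v,R)=-\hat J(v,R)$, we also have $-v\notin\mathcal V_+$. Therefore
$$\{v:A(v,\beta)\ge\delta_n\}\subset\mathcal V_+\subset\{v:A(v,\beta)>-\delta_n\}.\tag{7}$$
Comparing $\hat\beta$ with $\beta$ in (3), and using (6) and the second inclusion, gives
$$A(v,\hat\beta)\ge-\delta_n-2\mu_2\quad\text{for all }v\in\mathcal V_+.\tag{8}$$

*A separating direction.* Suppose $x=\|\hat\beta-\beta\|_2>0$, and let $\mathcal E=\mathrm{span}(\beta,\hat\beta)$, whose unit vectors lie in $\mathbb S_{2s}$. Define a linear map $\mathcal A:\mathcal E\to\mathcal E$ by $b^\top\mathcal Av=A(v,b)$ for $v,b\in\mathcal E$. By (5), $\|\mathcal Av\|_2\ge c_1\|v\|_2$, so $\mathcal A$ is invertible. There is thus a unit vector $v\in\mathcal E$ with $\mathcal Av=\kappa(\beta-\hat\beta)/x$ for some $\kappa\ge c_1$. For this $v$,
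$$A(v,\beta)=\kappa x/2,\qquad A(v,\hat\beta)=-\kappa x/2.$$
Either $\kappa x/2<\delta_n$, or $v\in\mathcal V_+$ by (7) and then $\kappa x/2\le\delta_n+2\mu_2$ by (8). In both cases,
$$x\le2(\delta_n+2\mu_2)/c_1\le C\rho_n.$$
The events used have joint probability at least $0.9$. ∎

### A.6 Proof of Theorem 4

Write $h=(\eta/160)\tanh$. Proposition 1 with $\beta=\mathbf e_1$, $u=0$ and $D=h(X_2)$ gives the single index model. For the other model, apply it with $D=h(X_2)-h(X_3)$ and add $h(X_3)$ to the response. The resulting link is $f_0(X_1,\varepsilon)+h(X_3)$.

It remains to find the rank of $\Lambda$. Clearly $E(Z_3\mid y)=0$, and $E(Z_1\mid y)\ne0$ because $\mathrm{cov}(Z_1,y)=1$. Suppose $E(Z_2\mid y)=\kappa E(Z_1\mid y)$ for some real $\kappa$. Gaussian integration by parts gives, for all real $t$,
$$0=E\{(Z_2-\kappa Z_1)e^{ity}\}=it\,E\big[\{h'(X_2)-\kappa\}e^{ith(X_2)}\big]\,E\{e^{it(X_1+\xi)}\}.$$
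The last factor has only isolated zeros, so the middle expectation vanishes identically. As $h$ is injective, this forces $h'(X_2)=\kappa$ almost surely, which is false. Hence the rank is two. ∎

## B Additional derivations

### B.1 Proof of Lemma 2

Let $W=v^\top\hat X$ and $S=\beta^\top\Gamma^\top Z$. These are centred and jointly Gaussian with covariance $a$. Their standard deviations $\sigma_W$ and $\sigma_S$ lie between two positive constants. Put $m_R=P(W>R)=P(W<-R)$. Since $R\ge1$, we have $m_R\ge e^{-C_2R^2}$ for large $C_2$. It thus suffices to show that $J(v,R)\ge c\,m_R\min(aR,1)$.

Let $M=K+2\sqrt K$. Each tail of $\beta^\top U$ beyond $2\sqrt K$ has probability less than $0.05$. Conditions 1 and 4 and a union bound give
$$P(y>t_0\mid Z)\ge0.9\ \text{ on }\{S\ge M\},\qquad P(y>t_0\mid Z)\le0.1\ \text{ on }\{S\le-M\}.\tag{9}$$
This uses only the conditional marginals of $U$ and $\varepsilon$.

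*Case 1: $aR\ge M'$, for a large constant $M'$.* We can write $S$ as $aW/\sigma_W^2$ plus an independent centred Gaussian variable of bounded variance. For large $M'$, it follows that
$$P(S\ge M\mid W>R)=P(S\le-M\mid W<-R)\ge0.9.$$
By (9), $P(y>t_0\mid W>R)\ge0.8$ and $P(y>t_0\mid W<-R)\le0.2$. Thus $\Delta(v,R,t_0)\ge0.6\,m_R$. The first inequality persists for $t\le t_0$ and the second for $t\ge t_0$, so $\Delta(v,R,t)\ge-0.2\,m_R$ for every $t$. Hence $J(v,R)\ge0.4\,m_R$.

*Case 2: $aR<M'$.* Let $G_t(x)=P\{f(x+\beta^\top U,\varepsilon)>t\}$, computed under the unconditional law of $(U,\varepsilon)$. This function is non-decreasing in $x$. The argument for (9) gives $G_{t_0}(x)-G_{t_0}(-x)\ge0.8$ for $x\ge M$.

The unconditional law is a mixture of the $Q_z$, so Condition 2 gives $|P(y>t\mid Z)-G_t(S)|\le\eta$. Therefore $\Delta(v,R,t)$ is within $2\eta m_R$ of
$$\Delta^*(t)=E\{G_t(S)H(S)\},\qquad H(x)=P(W>R\mid S=x)-P(W<-R\mid S=x).$$
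As $a>0$, the function $H$ is odd and non-negative on $(0,\infty)$. Consequently
$$\Delta^*(t)=E\big[\{G_t(S)-G_t(-S)\}H(S)\mathbf 1(S>0)\big]\ge0$$
for every $t$, and
$$\Delta^*(t_0)\ge0.8\,\{P(S>M,W>R)-P(S>M,W<-R)\}.\tag{10}$$

Put $\varrho=a/(\sigma_S\sigma_W)$, $\bar M=M/\sigma_S$ and $\bar R=R/\sigma_W$. The derivative of a standard bivariate normal orthant probability with respect to the correlation is the density at the corner (Plackett, 1954). The difference in braces in (10) therefore equals
$$\int_{-\varrho}^{\varrho}\frac{\phi(\bar R)}{\sqrt{1-u^2}}\,\phi\Big(\frac{\bar M-u\bar R}{\sqrt{1-u^2}}\Big)\,du.$$
For $|u|\le\min(1/2,1/\bar R)$, the integrand is at least $\phi(\bar R)\phi(2\bar M+2)$. Moreover $\phi(\bar R)\ge\bar Rm_R$. Using $R\ge1$ and $aR<M'$, we obtain
$$\Delta^*(t_0)\ge c\,m_R\min(\varrho\bar R,\ \bar R/2,\ 1)\ge c'm_R\,aR.$$
Combining the bounds on the supremum and the infimum over $t$ gives
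$$J(v,R)\ge m_R(c'aR-4\eta)\ge c'm_R\,aR/2,$$
provided $C_2\ge8/c'$. ∎
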